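# Complete Runtime Verification with Sequence Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monitor of Basin, Klaedtke, and Zălinescu uses sequence numbers only to recognize time intervals in which no message is missing. The numbers also reveal *how many* actions of each component are missing, in time windows that can overlap arbitrarily. We determine the cost of outputting every verdict that this information justifies. We fix the specification and count missing actions and elapsed time in unary. Suppose that the specification is in MITL and that all components may perform the same actions. Then the problem is in LOGCFL, and hence in polynomial time, however many components there are. For some formula it is LOGCFL-complete. With boundedly many components the problem is in NL. With two unbounded groups of components that have different action alphabets, it is coNP-complete for some LTL formula, whatever the two alphabets are. Punctual constraints or freeze quantifiers can make it coNP-hard for a single component.

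## 1 Introduction

A monitor for a distributed system must draw conclusions while some messages are delayed or lost. Basin, Klaedtke, and Zălinescu [5] represent its knowledge by an *observation*, a word of known time points and gaps. A gap may hide any finite number of actions. In their deployment, each component numbers its actions, and the monitor deletes a gap once the numbers show that it is empty [5, Section 7.2].

This translation from messages to observations loses information. A monitor that has received a component's first and fourth action knows that exactly two of the component's actions lie between them. This can settle a protocol's alternation requirement or a rate limit. A monitor that reasons only about observations cannot report such violations, even if it is complete in the strong sense of [5, Section 3.4].

We therefore ask: *can a monitor be complete for the messages it has received, and at what cost?*

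For one component and an untimed property, it suffices to track the possible states of an automaton across each loss [16]. For many components, the direct extension also tracks how many missing actions of each component have already occurred. Its state space is exponential in the number of components.

We show that this blow-up is unnecessary in the system model of [5], which does not restrict who may perform which action. The possible placements of the missing actions are generated by a context-free grammar of polynomial size. One pushdown stack can thus replace all the counters. Conversely, sequence numbers can simulate a stack, and two kinds of components can simulate two.

The table summarizes our results for the real-time logic MITL. An action alphabet is *replicated* if unboundedly many components may have it. The formula is fixed, and the input size counts missing actions and elapsed time in unary.

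| Replicated alphabets | Every MITL formula | Matching hardness |
|---|---|---|
| none | NL | some past MITL formula, two components |
| one | LOGCFL | some past MITL formula, the system model of [5] |
| two or more | coNP | some past LTL formula, for every choice of alphabets |

Our main contribution is the middle row. It gives a sound and complete monitor with polynomial time per message for any number of components. The last row identifies, unless P = NP, exactly the architectures that admit such monitors for all of MITL. We also show that the result extends neither to punctual constraints nor to freeze quantifiers, unless P = NP. For LTL in the model of [5], we remove the unary convention.

Section 2 gives preliminaries, and Section 3 defines the problem and states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses related work, and Section 7 concludes.

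## 2 Preliminaries

**Timed words and formulas.** Let $P$ be a finite set of propositions and $\Sigma=2^P$. A *timed word* is an infinite sequence $(\tau_0,a_0)(\tau_1,a_1)\dots$ with $a_i\in\Sigma$ and with positive, strictly increasing, unbounded rational timestamps.

We use MTL with the pointwise Boolean semantics of [5, Section 2] and rational interval bounds. In particular:

- $\bullet\varphi$ holds at position $i$ iff $i>0$ and $\varphi$ holds at $i-1$.
- $\varphi\,\mathsf S_I\,\psi$ holds at $i$ iff $\psi$ holds at some $j\le i$ with $\tau_i-\tau_j\in I$, and $\varphi$ holds at $j+1,\dots,i$.

We write $\blacklozenge_I$, $\blacksquare_I$, and $\lozenge_I$ for "once," "historically," and "eventually," and we omit the interval $[0,\infty)$. An *MITL formula* has no singleton intervals, and an *LTL formula* has only the interval $[0,\infty)$. Both may mix past and future connectives. A *past formula* has no future connectives.

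**Known results.** We use four facts.

- **(F1)** For every MITL formula, some timed Büchi automaton accepts exactly the timed words that satisfy the formula at their first position [12, 23].
- **(F2)** Consider timed Büchi automata with a fixed number of clocks and unary integer constants. The region graph of such an automaton is computable in logarithmic space. Its accepting paths carry exactly the transition sequences of the accepting runs on timed words [1]. Here two additional clocks enforce that timestamps increase strictly and diverge, and rational delays suffice.
- **(F3)** For every first-order definable set $K\subseteq\Sigma^+$, some past LTL formula holds at a position $i$ iff $a_0\dots a_i\in K$ [10, 14].
- **(F4)** LOGCFL consists of the languages accepted in polynomial time by nondeterministic logarithmic-space machines with an additional pushdown stack [20]. It also consists of the languages with logspace-uniform circuits of polynomial size and logarithmic depth over literals, unbounded OR gates, and binary AND gates [22]. Moreover, $\mathrm{NL}\subseteq\mathrm{LOGCFL}\subseteq\mathrm P$, and NL and LOGCFL are closed under complement [7, 13, 21].

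All reductions use logarithmic space.

## 3 Monitoring with Sequence Numbers

### 3.1 Logs

A *system* is a finite set of components $C$, each with a nonempty alphabet $\Sigma_C\subseteq\Sigma$. An *execution* is a timed word in which every position is attributed to a component whose alphabet contains the position's letter. We use the two message types of [5, Section 7.1], with $\tau>0$.

- $\mathit{action}(C,\tau,s,a)$ asserts that the $s$th action of $C$ is $(\tau,a)$, where $s\ge1$.
- $\mathit{alive}(C,\tau,s)$ asserts that $C$ performs exactly $s$ actions in $(0,\tau]$.

**Definition 3.1.** A *log* is a system together with a finite set of messages that are all true in some execution. The timed word of any such execution is a *completion* of the log.

Since a log is a set, the order of delivery plays no role. As in [5], components are trusted, so our algorithms may assume that their input is a log.

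**Example 3.2.** The formula $\blacksquare(\mathit{lock}\leftrightarrow\neg\bullet\mathit{lock})$ says that exactly the odd-numbered actions are locks. Suppose that the only component has reported locks at times 1 and 9, with sequence numbers 1 and 4. Every completion violates the formula at time 9. The corresponding observation has the gap $(1,9)$, and filling this gap with one unlock satisfies the formula. So the observation justifies no verdict at time 9.

The counts of different components also interact. Suppose that each of three components has one missing action in $(0,2]$. Two of these actions are less than one time unit apart. Hence the rate limit $\blacksquare\neg\blacklozenge_{(0,1)}\mathsf t$ is false at all later time points. ◁

We now make a log's information explicit. Let $n_C$ and $h_C$ be the largest sequence number and the largest timestamp in $C$'s messages, or 0 if there are none. For $1\le s\le n_C$, the $s$th action of $C$ is *received* if the log contains its action message, and *missing* otherwise.

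The *window* of a missing action is the interval $(l,d]$ defined as follows.

- $l$ is the largest timestamp of a message of $C$ with a sequence number below $s$, or 0 if there is none.
- $d$ is the smallest timestamp of a message of $C$ with a sequence number of at least $s$.

**Lemma 3.3.** *A timed word is a completion iff its positions can be given roles, one per position, as follows.*

1. *Each received action is the role of one position, which has the reported timestamp and letter.*
2. *Each missing action of a component $C$ is the role of one position, which has a letter in $\Sigma_C$ and a timestamp in the action's window.*
3. *Every other position is surplus: for some $C$, it has a letter in $\Sigma_C$ and a timestamp above $h_C$.*

*Proof.* An execution in which all messages are true provides such roles. Conversely, attribute the positions to components according to their roles. Consider a message of $C$ with timestamp $\tau$ and sequence number $s$.

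The positions for the actions $1,\dots,s$ of $C$ have timestamps at most $\tau$, and those for $s+1,\dots,n_C$ have larger timestamps. For received actions, this holds because the messages are true in some execution. For missing actions, it follows from the definition of windows. The surplus positions of $C$ come after $h_C\ge\tau$. So $C$ performs exactly $s$ actions in $(0,\tau]$. Together with condition 1, this makes the message true. ∎

We call the positions of types 2 and 3 *hidden*.

### 3.2 Monitoring Correctness Requirements

A log *justifies* the verdict $(\tau,b)$, with $b\in\{\mathsf t,\mathsf f\}$, if every completion has a position with timestamp $\tau$ at which the specification has the value $b$. A monitor is *sound and complete for logs* if, after each message, it has output exactly the verdicts justified so far. This is the strong requirement of [5, Section 3.4], with logs in place of observations.

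Only timestamps of received actions can have verdicts. Indeed, by Lemma 3.3, a hidden position can always be moved slightly to the left.

**Definition 3.4.** An *architecture* is a pair $\mathcal A=(\mathcal R,\kappa)$, where $\mathcal R$ is a set of nonempty subsets of $\Sigma$ and $\kappa\in\mathbb N$. The members of $\mathcal R$ are the *replicated alphabets*. A system *conforms* to $\mathcal A$ if at most $\kappa$ of its components have an alphabet outside $\mathcal R$. The *uniform architecture* is $(\{\Sigma\},0)$.

The uniform architecture is the system model of [5]. Arbitrarily many identical workers with one coordinator also need only one replicated alphabet. Arbitrarily many clients and servers, with different actions, need two.

The problem $\mathrm{Verdict}(\varphi,\mathcal A)$ takes a log of a conforming system, the timestamp $\tau$ of a received action, and a value $b$. It asks whether the log justifies $(\tau,b)$ for $\varphi$. Timestamps are fractions in binary. The sequence numbers are given in unary, and so is $\lceil T\rceil$, where $T$ is the largest timestamp. The input size thus reflects how long the system has run and how many actions it is known to have performed.

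**Theorem 3.5.**

1. *For every MITL formula $\varphi$ and architecture $\mathcal A=(\mathcal R,\kappa)$, the problem $\mathrm{Verdict}(\varphi,\mathcal A)$ is in coNP. It is in LOGCFL if $|\mathcal R|=1$, and in NL if $\mathcal R=\emptyset$.*
2. *For a suitable $P$, there is a past MITL formula for which the problem is LOGCFL-complete on the uniform architecture and NL-complete on the architecture $(\emptyset,2)$.*
3. *For every architecture with $|\mathcal R|\ge2$, there is a past LTL formula for which the problem is coNP-complete.*

After each message, a monitor can solve the problem for every received timestamp and both truth values. Conversely, feeding a log to a sound and complete monitor decides the problem. This yields the following consequence.

**Corollary 3.6.** *Assume $\mathrm P\ne\mathrm{NP}$. An architecture has at most one replicated alphabet iff every MITL formula has a monitor that is sound and complete for its logs and spends, per message, time polynomial in the input size defined above. The monitors exist without the assumption.*

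## 4 Monitoring Algorithm

In this section, we prove Theorem 3.5(1). A verdict fails to be justified iff some completion satisfies $\psi$ at $\tau$, where $\psi$ is $\neg\varphi$ for $b=\mathsf t$ and $\varphi$ for $b=\mathsf f$. We search for such a completion. A finite automaton checks everything except the windows of the components with replicated alphabets. A grammar then accounts for those windows.

### 4.1 Reduction to Schedules

Consider integer intervals $[r_j,d_j]\subseteq[1,M]$, indexed by the members $j$ of a finite set. A *placement* is a function $f$ with $r_j\le f(j)\le d_j$ for all $j$. It need not be injective. Its *schedule* is the nondecreasing list of its values, with multiplicities.

**Lemma 4.1.** *Fix $\psi$ and $\mathcal A$. From a log and $\tau$, one can compute in logarithmic space*

- *a number $M$ in unary,*
- *an integer interval within $[1,M]$ for each missing action, and*
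- *a finite automaton $\mathcal N$ with $\varepsilon$-transitions over the alphabet $\mathcal R\times[1,M]$,*

*such that the following statements are equivalent.*

1. *Some completion satisfies $\psi$ at $\tau$.*
2. *$\mathcal N$ accepts a word in which, for each $R\in\mathcal R$, the numbers paired with $R$ form a schedule of the missing actions of the components with alphabet $R$.*

*Proof.* After scaling time by a fixed integer, $\psi$ has integer bounds. Let $\mathit{here}$ be a fresh proposition. By (F1), there is a fixed timed Büchi automaton $A$ for $\lozenge(\mathit{here}\wedge\psi)$ with integer constants.

*Making timestamps integral.* Let $0=f_0<\dots<f_{q-1}$ consist of 0 and the fractional parts of the log's timestamps. Let $g$ be the piecewise linear function with $g(k+f_i)=kq+i$, for $k\in\mathbb N$ and $0\le i<q$. It is an increasing bijection of $\mathbb Q_{\ge0}$ with $g(t+1)=g(t)+q$. Hence $t'-t$ compares with an integer $c$ exactly as $g(t')-g(t)$ compares with $cq$.

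We may therefore apply $g$ to all timestamps and multiply $A$'s constants by $q$. The log's timestamps become integers of size at most $M=q\lceil T\rceil$. They can be computed in logarithmic space by comparing fractions and counting. A window $(l,d]$ is now the union of the *cells* $(c-1,c]$ with $c\in[l+1,d]$. We assign the integer interval $[l+1,d]$ to the missing action.

*Guessing roles.* We build a timed automaton $B$ that simulates $A$ and has an additional clock $z$, which is never reset. Its location counts the received actions seen so far. For each of the at most $\kappa$ components with an alphabet outside $\mathcal R$, it also counts the missing actions seen so far. At each position, $B$ takes one of four kinds of transitions.

- It reads the next received action in timestamp order, checking the letter and the value of $z$.
- It reads the next missing action of one of the counted components, checking the alphabet and the window.
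- For some $R\in\mathcal R$ and $c\in[1,M]$, it reads a letter of $R$ under the guard $c-1<z\le c$. This transition has the *tag* $(R,c)$.
- For some component $C$, it reads a letter of $\Sigma_C$ under the guard $z>h_C$.

The automaton $B$ supplies $\mathit{here}$ to $A$ exactly at the received action with timestamp $\tau$. A run is accepting if the run of $A$ is accepting and all counters reach their maximum.

By Lemma 3.3, statement 1 holds iff $B$ has an accepting run whose $R$-tagged positions can be put in bijection with the missing actions of alphabet $R$, respecting windows, for each $R\in\mathcal R$. Since windows are unions of cells, this says that the run's tags form schedules as in statement 2.

*Removing clocks.* The automaton $B$ has polynomially many locations, polynomially bounded constants, and a fixed number of clocks. So (F2) applies. The automaton $\mathcal N$ follows $B$'s region graph, reading the tags and treating untagged edges as $\varepsilon$-transitions. To accept, it stores an accepting vertex and returns to it along a nonempty untagged cycle. Thus $\mathcal N$ accepts exactly the finite tag sequences of $B$'s accepting runs. ∎

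### 4.2 A Grammar for Schedules

Number the intervals $1,\dots,N$ so that $d_1\le\dots\le d_N$. For $0\le k\le N$ and $0\le s\le t\le M$, we introduce a nonterminal $X(k,s,t)$ for the index set
$$J(k,s,t)=\{\,j\le k\mid s<r_j\le t\,\}.$$
The terminals are $1,\dots,M$, and the start symbol is $X(N,0,M)$. The rules are
$$
\begin{aligned}
X(0,s,t)&\to\varepsilon,\\
X(k,s,t)&\to X(k-1,s,t) &&\text{if }r_k\notin(s,t],\\
X(k,s,t)&\to X(k-1,s,c)\;\,c\;\,X(k-1,c,t) &&\text{if }s<r_k\le c\le\min\{d_k,t\}.
\end{aligned}
$$
Splitting a schedule at the job with the latest deadline is the idea behind Baptiste's dynamic program for minimizing idle periods [4]; see also [8]. Here we use it to describe all schedules at once.

**Lemma 4.2.** *The grammar generates exactly the schedules of the $N$ intervals. Its derivation trees have $O((N+1)^2)$ nodes.*

*Proof.* We show by induction on $k$ that $X(k,s,t)$ generates exactly the schedules of those placements of $J(k,s,t)$ whose values are at most $t$. The cases $k=0$ and $r_k\notin(s,t]$ are immediate. Assume $s<r_k\le t$. For $r_k\le c\le t$, the set $J(k,s,t)$ is the disjoint union of $J(k-1,s,c)$, $\{k\}$, and $J(k-1,c,t)$.

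Consider a word derived with the third rule. By induction, its left part has values at most $c$, and its right part has values in $(c,t]$. So the word is sorted. The two placements, together with $k\mapsto c$, have this word as their schedule.

Conversely, take a schedule with values at most $t$. Among the placements with this schedule, choose one for which $c=f(k)$ is largest. Suppose that some $j\in J(k-1,s,c)$ has $f(j)>c$. Then
$$r_j\le c<f(j)\le d_j\le d_k\qquad\text{and}\qquad r_k\le c.$$
Exchanging $f(j)$ and $f(k)$ gives a placement with the same schedule and a larger value at $k$, a contradiction. So $J(k-1,s,c)$ is placed at values at most $c$. The set $J(k-1,c,t)$ is necessarily placed above $c$. By induction, the third rule derives the schedule.

Finally, a derivation tree has depth at most $N+1$. It uses the third rule exactly $N$ times, once for each terminal. This gives the size bound. ∎

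### 4.3 Correctness and Complexity

*Proof of Theorem 3.5(1).* We decide statement 2 of Lemma 4.1.

In general, we guess the word and the placements. The word's length is at most the number of missing actions, so this is an NP procedure. If $\mathcal R=\emptyset$, the statement says that $\mathcal N$ accepts the empty word, which is decidable in NL.

If $|\mathcal R|=1$, we guess a leftmost derivation of the grammar on a pushdown stack and run $\mathcal N$ on the terminals as they appear. Nonterminals and states of $\mathcal N$ have logarithmic size, and the intervals can be sorted in logarithmic space. The $\varepsilon$-paths of $\mathcal N$ between terminals can be taken to be simple. By Lemma 4.2, the procedure is correct and takes polynomial time. By (F4), the statement is decidable in LOGCFL.

The problem $\mathrm{Verdict}(\varphi,\mathcal A)$ is the complement, and NL and LOGCFL are closed under complement. ∎

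A long outage can make the number of missing actions much larger than the log itself. Without metric constraints, this is harmless in the uniform architecture.

**Theorem 4.3.** *For every LTL formula and the uniform architecture, the verdict problem is solvable in polynomial time even if all numbers are given in binary.*

*Proof.* Only the order of timestamps matters, so we replace them by their ranks $1,\dots,n$. Take a Büchi automaton for $\lozenge(\mathit{here}\wedge\psi)$. Let $\Delta$ relate two states if some letter without $\mathit{here}$ leads from the first to the second. Since there are finitely many relations on states, there is a constant $\pi\ge1$ with $\Delta^{\ell+\pi}=\Delta^\ell$ for all $\ell\ge\pi$.

A *burst* consists of all missing actions of one component that have a given window. There are at most as many bursts as messages. If a burst has more than $2\pi n$ actions, then in every completion at least $2\pi$ of them lie in one open interval $(c-1,c)$.

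This interval contains no received action. Each window, and each interval $(h_C,\infty)$, either contains it or is disjoint from it. The word inside it can be replaced by one that is $\pi$ letters shorter, or $\pi$ letters longer, and that connects the same two states of an accepting run. Since all alphabets equal $\Sigma$, we can keep all roles, except that the burst loses or gains $\pi$ actions.

Hence removing $\pi$ actions from a burst of more than $2\pi n+\pi$ actions does not change the answer. We reduce each such burst modulo $\pi$ into the range $(2\pi n,\,2\pi n+\pi]$, adjust the sequence numbers, and apply Theorem 3.5(1). ∎

## 5 Lower Bounds

Each reduction in this section produces a log whose last received action has the timestamp $T$. The given instance is positive iff some completion satisfies a fixed past formula $\psi$ at $T$, that is, iff the verdict $(T,\mathsf f)$ is not justified.

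Every component sends a message with timestamp $T$, so there are no surplus positions up to $T$. To *add a job* with window $(l,d]$, we add a fresh component $C$ with the messages $\mathit{alive}(C,l,0)$, $\mathit{alive}(C,d,1)$, and $\mathit{alive}(C,T,1)$. This component has exactly one missing action, whose window is $(l,d]$.

### 5.1 Transmitting Bits

A *site* $S$ consists of four disjoint intervals $S_1<S_2<S_3<S_4$ of the form $(l,d]$, called *slots*. A set of times *writes 0* on the site if its numbers of points in the four slots are $1,0,0,1$. It *writes 1* if these numbers are $0,1,1,0$.

Consider a sequence of sites, each entirely before the next, with a perfect matching on them. Assume that the matching is *noncrossing*: any two pairs are nested or lie side by side. For each matched pair $S<S'$, we create four windows $W_1\supseteq W_2\supseteq W_3\supseteq W_4$. The window $W_u$ reaches from the left end of $S_u$ to the right end of $S'_{5-u}$.

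**Lemma 5.1.** *Let $Y$ be a set of times that lies within the slots and writes a bit on every site. Then $Y$ can be put in bijection with the windows, each point lying in its window, iff all matched sites carry different bits.*

*Proof.* The two patterns are complementary palindromes. So if $S$ and $S'$ carry different bits, exactly one of $S_u$ and $S'_{5-u}$ contains a point. We assign this point to $W_u$.

Conversely, assume a bijection and fix a matched pair $S<S'$. The sites strictly between them are matched among themselves, say in $e$ pairs. They contribute $4e$ points and $4e$ windows, all within $W_4$.

- If $S$ and $S'$ both carry 1, then $W_4$ contains $4e$ points but $4e+1$ windows, counting itself.
- If both carry 0, then $W_2$ contains $4e+2$ points but $4e+3$ windows.

Both cases contradict the bijection. ∎

### 5.2 At Most One Replicated Alphabet

We reduce from the following *matched reachability* problem. We are given a graph with disjoint layers $V_0,\dots,V_L$ and vertices $s\in V_0$ and $t\in V_L$. Every edge belongs to a *step* $\ell\in[1,L]$ and leads from $V_{\ell-1}$ to $V_\ell$. We are also given a noncrossing matching on some of the steps. The edges of matched steps are labeled 0 or 1, and all other edges are labeled $*$. We ask for a path from $s$ to $t$ that is *admissible*, meaning that it uses different labels in any two steps that are matched with each other.

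The next lemma is the usual evaluation of a circuit with a stack; compare [19, 22].

**Lemma 5.2.** *Matched reachability is LOGCFL-hard. With the empty matching, it is NL-hard.*

*Proof.* With the empty matching, the problem is reachability in layered graphs.

For the general case, take a circuit as in (F4) and an input. After inserting dummy gates, the circuit has levels $G_0,\dots,G_D$, with $D$ logarithmic. The gates in $G_0$ are literals, and each gate in $G_h$ is a disjunction of terms $g_1\wedge g_2$ with $g_1,g_2\in G_{h-1}$. Gates have names of a logarithmic length $\lambda$.

We build graphs $H_h$ whose first layer is $G_h$ and whose last layer is a single sink. The graph $H_0$ has an edge from each true literal to the sink. The graph $H_h$ consists of the following parts, in this order.

1. One step leads from $g$ to any pair $(g_1,g_2)$ that is a term of $g$.
2. Then $\lambda$ steps retain the pair and spell the name of $g_2$ in their labels.
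3. One step leads to $g_1$ in a copy of $H_{h-1}$.
4. From that copy's sink, $\lambda$ steps spell an arbitrary bit string and record it in the vertex. They are matched with the steps of part 2 in nested order.
5. One step leads to the gate named by the reversed complement of this string, if there is one, in a second copy of $H_{h-1}$.

By induction, an admissible path leads from $g$ to the sink iff $g$ is true. The graph $H_D$ has $O(2^D(\lambda+1))$ layers of polynomial width and is computable in logarithmic space. We take $s$ to be the output gate and $t$ to be the sink. ∎

In the next proof, the timestamps of hidden actions store the current vertex, and Lemma 5.1 enforces the matching.

*Proof of Theorem 3.5(2).* Let the vertices be $1,\dots,n$, and list the edges as $e_1,\dots,e_E$ in the order of their steps. We may assume that every step has an edge.

We use the propositions $\mathit{open}$, $\mathit{close}$, $\mathit{bar}$, $\mathit{end}$, $x$, and $p$. Each of these names also denotes the singleton letter and the formula that tests for exactly this letter. There are four further propositions: $\mathit{src}$, $\mathit{dst}_0$, $\mathit{dst}_1$, and $\mathit{dst}_*$.

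*The log.* There are *frames* $f=0,\dots,E$. Let $\delta=1/(n+8)$. In frame $f$, one component reports the following letters without loss, at the times $f+\delta,\ f+2\delta,\ \dots$

- First it reports $\mathit{open}$.
- Next it reports one *marker* for each vertex $i=1,\dots,n$. The marker contains $\mathit{src}$ if $i$ is the source of $e_{f+1}$. It contains $\mathit{dst}_\beta$ if $i$ is the target of $e_f$ and $\beta$ is that edge's label. It contains nothing else.
- Then it reports $\mathit{close}$.
- If $e_{f+1}$ is the first edge of a matched step, it finally reports $\mathit{bar}$ four times and then $\mathit{end}$. The four intervals between these five actions are the slots of that step's site.

The *place* of a vertex in a frame is the interval from its marker to the next received action. We add one *pointer job* per frame. Its window is the place of $s$ in frame 0, the place of $t$ in frame $E$, and the union of all places of the frame otherwise. We also add one job for each window of Section 5.1. All components have the alphabet $\Sigma$.

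*The formula.* Let $w_0$ and $w_1$ say that the last seven letters, including the current one, are
$$\mathit{bar}\ x\ \mathit{bar}\ \mathit{bar}\ \mathit{bar}\ x\ \mathit{end}
\qquad\text{and}\qquad
\mathit{bar}\ \mathit{bar}\ x\ \mathit{bar}\ x\ \mathit{bar}\ \mathit{end},$$
respectively. Let $\mathit{bit}_\beta=(\neg\mathit{end})\,\mathsf S\,w_\beta$ for $\beta\in\{0,1\}$, and let $\mathit{bit}_*=\mathsf t$. Define
$$
\begin{aligned}
\mathit{stay}&=(\blacklozenge_{(0,1]}\,p)\wedge\neg(\blacklozenge_{(0,1)}\,p),\\
\mathit{jump}&=\bullet\big((\neg p)\,\mathsf S\,(p\wedge\bullet\mathit{src})\big)\ \wedge\bigvee_{\beta\in\{0,1,*\}}\big((\bullet\mathit{dst}_\beta)\wedge\mathit{bit}_\beta\big).
\end{aligned}
$$
Note that $\mathit{stay}$ says that the previous $p$ occurred exactly one time unit ago, without using a singleton interval. Let $\psi=\blacksquare(\psi_1\wedge\psi_2\wedge\psi_3)$, where
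$$
\begin{aligned}
\psi_1&=\mathit{close}\to\big((\neg\mathit{open})\,\mathsf S\,p\big),\\
\psi_2&=\mathit{end}\to(w_0\vee w_1),\\
\psi_3&=(p\wedge\bullet\blacklozenge p)\to(\mathit{stay}\vee\mathit{jump}).
\end{aligned}
$$

*From a path to a completion.* Take an admissible path. Let $v_f$ be the vertex it reaches by its edges among $e_1,\dots,e_f$. Put a $p$ at the midpoint of the place of $v_f$ in frame $f$. Write the path's labels on the sites with letters $x$, and continue arbitrarily after $T$. By Lemmas 3.3 and 5.1, this is a completion.

The formulas $\psi_1$ and $\psi_2$ clearly hold up to $T$. At the $p$ of a frame $f\ge1$, $\mathit{jump}$ holds if the path uses $e_f$, and $\mathit{stay}$ holds otherwise. So $\psi$ holds at $T$.

*From a completion to a path.* Suppose that a completion satisfies $\psi$ at $T$. We first show that hidden positions do not imitate received letters. If there are $k$ sites, then there are exactly $E+1+2k$ hidden positions up to $T$.

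- By $\psi_1$, there is a $p$ between the received $\mathit{open}$ and $\mathit{close}$ of each frame.
- By $\psi_2$, there are two letters $x$ among the six letters before each received $\mathit{end}$. These groups of six letters are disjoint, since they contain no $\mathit{end}$.

No received letter is $p$ or $x$, so we have found all hidden positions up to $T$. In particular, every $\mathit{bar}$ is a received one. Hence the letters $x$ lie in the slots and write a bit on every site.

The pointer job of a frame can only be the role of that frame's $p$. So this $p$ lies in the place of some vertex $v_f$, directly after its marker, and $v_0=s$ and $v_E=t$. The remaining jobs are the roles of the letters $x$. By Lemma 5.1, matched sites carry different bits.

Now apply $\psi_3$ to the $p$ of a frame $f\ge1$. If $\mathit{stay}$ holds, then $v_f=v_{f-1}$. If $\mathit{jump}$ holds, then $e_f$ leads from $v_{f-1}$ to $v_f$. If, in addition, the step of $e_f$ is matched, then the most recent site is the site of this step, and it carries the label of $e_f$. The jumps thus form a path from $s$ to $t$. It uses one edge of each step because the graph is layered, and it is admissible.

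This proves LOGCFL-hardness, by Lemma 5.2 and closure under complement. For the empty matching there are only pointer jobs, and their windows $(l_f,d_f]$ are disjoint. A single component $C$ can then provide all of them, by sending $\mathit{alive}(C,l_f,f)$ and $\mathit{alive}(C,d_f,f+1)$ for each $f$, and $\mathit{alive}(C,T,E+1)$. This proves NL-hardness for two components. ∎

### 5.3 Two Replicated Alphabets

Two alphabets provide two noncrossing matchings, which may cross each other. The alphabets are arbitrary, so we can rely on only two letters.

*Proof of Theorem 3.5(3).* Choose $R_1,R_2\in\mathcal R$ and letters $\mathtt a\in R_1$ and $\mathtt b\in R_2\setminus R_1$. We reduce from CNF satisfiability. Let there be $n$ variables and $m$ clauses. We may assume that $m$ is even and that no clause contains both a variable and its negation.

*The formula.* A *type* consists of a flag "opens a row" and a *good bit*, which is 0, 1, or none. Number the six types $\theta=0,\dots,5$. The *header* of $\theta$ is $h_\theta=\mathtt a^{3+\theta}\mathtt b^{8-\theta}$. The *blocks* of type $\theta$ with the bits 0 and 1 are
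$$B(\theta,0)=h_\theta\ \mathtt{aab}\ \mathtt{abb}\ \mathtt{abb}\ \mathtt{aab},
\qquad
B(\theta,1)=h_\theta\ \mathtt{abb}\ \mathtt{aab}\ \mathtt{aab}\ \mathtt{abb}.$$
Every block has 23 letters and 10 *runs*, that is, maximal factors of equal letters. In a sequence of blocks, a *row* reaches from a flagged block to just before the next flagged block, or to the end.

Let $K$ consist of the nonempty sequences of blocks, followed by one $\mathtt a$, in which every row has a block whose bit is its good bit. Blocks have a fixed length. In a sequence of blocks, they start exactly at the occurrences of $\mathtt{aaa}$ that are not preceded by $\mathtt a$. Hence $K$ is first-order definable. Let $\psi$ be the formula that (F3) provides for $K$.

*The log.* We form $k=mn$ types, arranged in $m$ rows of $n$ types each. The first type of each row is flagged. Row $c$ lists the variables in increasing order if $c$ is odd, and in decreasing order otherwise. In row $c$, the bit $\beta$ stands for the truth value $\beta\oplus(c\bmod2)$. A variable's good bit in row $c$ is the one that satisfies clause $c$, or none if the variable does not occur in that clause.

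For these types $\theta_1,\dots,\theta_k$, let
$$y=h_{\theta_1}(\mathtt{ab})^4\cdots h_{\theta_k}(\mathtt{ab})^4\,\mathtt a.$$
The letters of $y$ are received at the times $1,\dots,T$, where $T=19k+1$. One component with alphabet $R_1$ reports the letters $\mathtt a$, and one with alphabet $R_2$ reports the letters $\mathtt b$.

A factor $\mathtt{ab}$ of some $(\mathtt{ab})^4$, at the times $t$ and $t+1$, has the $\mathtt a$-slot $(t-1,t+1]$ and the $\mathtt b$-slot $(t,t+2]$. In this way, each of the $k$ types obtains an $\mathtt a$-site and a $\mathtt b$-site. We match sites that belong to the same variable:

- $\mathtt a$-sites in the pairs of rows $(1,2),(3,4),\dots,(m-1,m)$;
- $\mathtt b$-sites in the pairs of rows $(2,3),\dots,(m-2,m-1)$ and $(1,m)$.

Matched rows have opposite directions, so each of the two matchings is perfect and noncrossing. We add the windows of Section 5.1 as jobs, with alphabet $R_1$ for the $\mathtt a$-sites and $R_2$ for the $\mathtt b$-sites. There are $2k$ jobs of each alphabet.

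*From an assignment to a completion.* A satisfying assignment determines a bit $\beta$ for each of the $k$ types. Insert one letter in the middle of each of its four factors $\mathtt{ab}$ to obtain $B(\theta,\beta)$. The inserted letters $\mathtt a$ write $\beta$ on the $\mathtt a$-site, and the inserted letters $\mathtt b$ write $1-\beta$ on the $\mathtt b$-site. Matched rows have different parities, so matched sites carry different bits. By Lemma 5.1, we obtain a completion, and its prefix up to $T$ is in $K$.

*From a completion to an assignment.* Suppose that the prefix $y'$ of a completion up to $T$ is in $K$. It has $19k+1+4k=23k+1$ letters. So it has $k$ blocks and $10k+1$ runs. The word $y$ of its received letters also has $10k+1$ runs. Each change of letter in $y$ requires moving to a later run of $y'$. Hence the $j$th run of $y$ lies within the $j$th run of $y'$, for every $j$.

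All headers have length 11, so corresponding headers of $y$ and $y'$ coincide. Each factor $\mathtt{ab}$ gains exactly one hidden letter, which is an $\mathtt a$ in its $\mathtt a$-slot or a $\mathtt b$ in its $\mathtt b$-slot. A block with the bit $\beta$ thus writes $\beta$ on its $\mathtt a$-site and $1-\beta$ on its $\mathtt b$-site.

There are $2k$ hidden letters $\mathtt b$. Since $\mathtt b\notin R_1$, they use up the jobs with alphabet $R_2$. The hidden letters $\mathtt a$ therefore have the jobs with alphabet $R_1$ as their roles. By Lemma 5.1, applied to each matching, a variable's bit alternates from row to row. So it stands for the same truth value in all rows. Since $y'\in K$, this assignment satisfies every clause. ∎

### 5.4 Punctual Constraints and Data Values

The logic of [5] extends MITL in two ways: it allows singleton intervals, and it has freeze quantifiers. For the latter, letters also interpret predicates and registers as in [5], and a missing action may have any such letter.

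**Theorem 5.3.** *Already for a single component, the verdict problem is coNP-hard*

1. *for some past MTL formula that uses the interval $[1,1]$, and*
2. *for some past formula with one freeze variable and no metric constraints.*

*Proof.* Take a CNF with the variables $x_1,\dots,x_n$ and the clauses $1,\dots,m$. For each clause $c$ and each $i$, the component reports an action at time $c+i/(n+1)$. The sequence numbers are $2,4,6,\dots$, so one missing action directly precedes each received one.

The received letter for $(c,i)$ contains $\mathit{rec}$. It contains $\mathit{first}$ if $i=1$, and $\mathit{last}$ if $i=n$. It contains $\mathit{pos}$ if $x_i$ is a literal of clause $c$, and $\mathit{neg}$ if $\neg x_i$ is. For part 2, it also stores $i$ in a register and interprets a predicate $\mathit{var}$ as $\{i\}$.

Let $\gamma_1=\mathit{rec}\wedge\bullet\mathit{val}$ and $\gamma_0=\mathit{rec}\wedge\neg\bullet\mathit{val}$. Let $\mathsf E\gamma$ abbreviate $\gamma\vee\blacklozenge_{[1,1]}\gamma$ for part 1, and ${\downarrow}z.\,\blacklozenge(\mathit{var}(z)\wedge\gamma)$ for part 2. Let $\psi=\blacksquare(\mathit{rec}\to\chi)$, where $\chi$ is the conjunction of
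$$
\bullet\neg\mathit{rec},\qquad
\neg(\mathsf E\gamma_0\wedge\mathsf E\gamma_1),\qquad
\mathit{last}\to\Big(\neg(\mathit{rec}\wedge\mathit{first})\ \mathsf S\ \big((\mathit{pos}\wedge\gamma_1)\vee(\mathit{neg}\wedge\gamma_0)\big)\Big).
$$

The first conjunct says that no missing action carries $\mathit{rec}$. Each missing action then chooses, through $\mathit{val}$, a truth value for the variable of the next received action. The second conjunct says that all choices for one variable agree. The third says that they satisfy the current clause. So some completion satisfies $\psi$ at $T$ iff the CNF is satisfiable. ∎

## 6 Related Work

**Lossy streams.** Our message format comes from Basin, Klaedtke, and Zălinescu [5], who build on their earlier work [6]. Their algorithms handle a richer logic than MITL and are complete for a three-valued semantics on observations.

The closest result to ours is by Kushwaha, Purandare, and Dwyer [16]. They construct optimal monitors for finite-state properties of a single lossy stream, including streams that report the number of dropped events. Cimatti et al. [9] monitor timed automata from a sequence of partial observations. Leucker et al. [18] propagate gaps through timed stream transformations. Kekatos et al. [15] use gaps in sequence numbers to decide when a monitor must abstain. Amarilli, Labbé, and Paperman [2] study regular languages when letters arrive out of order together with their global positions. To our knowledge, no earlier work determines the complexity of complete verdicts under the overlapping counts of unboundedly many components.

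**Scheduling.** Missing actions with windows correspond to unit jobs with release times and deadlines. The exchange argument in Lemma 4.2 is the classical earliest-deadline argument. The decomposition is due to Baptiste [4], and Chrobak et al. [8] apply it to several objectives concerning idle periods. We add the formulation as a grammar, which lets an arbitrary timed automaton constrain the schedule, and the matching lower bound.

**Orderings under constraints.** Amarilli and Paperman [3] ask whether a labeled acyclic graph has a topological order in a fixed regular language. They prove NP-hardness for several languages, already for disjoint chains, and use an NL algorithm for graphs of bounded width. Our counters in Lemma 4.1 play the same role as that algorithm. Our word $y$ in Section 5.3 serves a purpose similar to their filter words. Their hardness results do not directly cover our setting, since windows induce interval orders, which exclude two independent chains of two elements each.

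Interval orders also arise in testing linearizability. Gibbons and Korach [11] prove this problem NP-complete for registers with unboundedly many values. Lee and Mathur [17] give algorithms parameterized by the number of processes.

## 7 Conclusion

Sequence numbers justify verdicts that observations do not. For a fixed MITL specification, all these verdicts can be computed in time polynomial in the log, the number of missing actions, and the elapsed time, provided that at most one action alphabet is replicated. This covers the system model of [5] with any number of components. A second replicated alphabet, a punctual constraint, or a freeze quantifier can each make the problem coNP-hard.

The degree of our polynomial grows with the number of clocks for the formula and with the number of nonreplicated components. The algorithm also starts afresh after each message, and we have not implemented it. An incremental version remains to be developed. Finally, our LOGCFL-hardness proof uses metric constraints, and we leave open whether it can be achieved with an LTL formula in the uniform architecture.
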